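# Sharp Error Floors for Mean-Field Neural Gradient Descent-Ascent in Functional Minimax Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent-ascent between two-layer networks with scaling parameter $\alpha$, applied to the minimax form of a linear conditional moment equation with a strongly convex regularizer. Zhu et al. (2024) proved that the mean-field flow reaches squared error $O(T^{-1}+\alpha^{-1})$ at some time before $T$. For the same flow we prove the rate $O(T^{-1}+\alpha^{-2})$, at an explicit time, together with a matching lower bound. We then show that the floor is much lower when the activation is analytic, such as the sigmoid, and the initial and target hidden weights lie in a cube of $\mathbb R^q$. In that case the last iterate has error $\widetilde O(1/t)$ up to time $\exp(c\alpha^{1/(2q+3)})$, while a floor of $\exp(-C\alpha^{1/(2q)})$ is unavoidable in the worst case. In the same setting, stochastic gradient descent-ascent reaches error $\varepsilon$ with polynomially many samples and with width and scale only polylogarithmic in $1/\varepsilon$.

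## 1 Introduction

Policy evaluation, instrumental variable regression, asset pricing and Riesz representer estimation all ask for a function $f$ with $\mathbb E[\Phi(X,Z;f)\mid Z]=0$, where $\Phi$ is affine in $f$. Adding a dual function $g$ and a quadratic regularizer $\Psi$ turns this equation into the game

$$\min_f\max_g\ \mathcal L(f,g),\qquad \mathcal L(f,g)=\mathbb E\big[g(Z)\Phi(X,Z;f)-\tfrac12g(Z)^2+\lambda\Psi(X,Z;f)\big].\tag{1.1}$$

In practice both players are neural networks trained by stochastic gradient descent-ascent (SGDA).

Zhu et al. (2024) analyzed the infinite-width, continuous-time limit of SGDA for two-layer networks with output scale $\alpha$. Let $\mathcal E_t$ be the squared $L^2$ distance to the saddle point at time $t$. For a strongly convex regularizer, their main theorem reads

$$\inf_{t\le T}\mathcal E_t=O(T^{-1}+\alpha^{-1}).\tag{1.2}$$

To our knowledge this is still the best guarantee for that flow. Its second term is a floor that longer training does not lower, so accuracy $\varepsilon$ calls for a scale of order $1/\varepsilon$. Two questions follow.

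- How large is the floor really?
- Can SGDA reach high accuracy with a small scale and a small width?

There are two obstacles. The population tangent kernel is compact, so no spectral gap is available. Moreover, descent-ascent has no decreasing energy, so the usual bound on the distance traveled by the parameters is missing.

We address the second obstacle with an estimate that bounds the present speed of the parameters by the past error. For the first, we show that with an analytic activation the mean-square speed of the neurons controls the whole velocity field and its derivative, up to logarithmic factors. The table summarizes the results, with $q$ the number of hidden weights per neuron.

| Setting | Upper bound | Worst-case lower bound | Scale for error $\varepsilon$ |
|---|---|---|---|
| Zhu et al. (2024) | $T^{-1}+\alpha^{-1}$ | none | $\varepsilon^{-1}$ |
| Same flow (Theorems 4.5, 4.6) | $T^{-1}+\alpha^{-2}$ | $T^{-1}+\alpha^{-2}$ | $\varepsilon^{-1/2}$ |
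| Analytic activation, bounded hidden weights (Theorems 4.7, 4.8) | $\widetilde O(T^{-1})+e^{-c\alpha^{1/(2q+3)}}$ | $e^{-C\alpha^{1/(2q)}}$ | $\log^{2q+3}(1/\varepsilon)$ |

Both upper bounds come from last-iterate estimates. Both also hold for the primal objective gap, where the previous rate was $O(T^{-1/2}+\alpha^{-1/2})$. Theorem 4.9 extends the analytic case to SGDA with polylogarithmic width.

### 1.1 Related Works

**Minimax Optimization.** Patel and Vlatakis-Gkaragkounis (2025) prove convergence in neural min-max games by combining a path-length bound with a two-sided Polyak–Łojasiewicz condition. We also use path length, but have no such condition. For entropy-regularized games, Wang and Chizat (2026), Seo et al. (2026) and An and Wang (2026) prove local convergence of Langevin descent-ascent. Our inequality (A.4) resembles an estimate of Wang and Chizat, although our flow has no diffusion. Lemma A.2 adapts the classical smoothing argument for convex gradient flows (Brezis, 1973).

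**Mean-field Analysis in Deep Learning.** Tracking the distance to a solution near the initialization is the method of Zhang et al. (2020) and Zhu et al. (2024). Lemma A.1 is their computation written along trajectories. That the negative curvature of a network loss shrinks with the residual was used in minimization by Richards and Kuzborskij (2021) and Taheri and Thrampoulidis (2024). See also Nguyen and Mücke (2023) for refined width bounds in regression. In lazy training (Chizat et al., 2019), linearization is valid in general only up to times of order $\alpha$ (Boix-Adserà and Littwin, 2023). Our horizons are much longer.

Floor-free rates are known for certain minimization flows. Chizat et al. (2026) treat Riesz kernels and, locally, ReLU networks on the sphere. Lin and Rigollet (2026) treat a uniform target. We share with the former the strategy of maintaining a gradient inequality by a bootstrap. Glasgow and Bruna (2026) use an integrable residual to avoid exponential factors in finite-width approximation, and Appendix B uses integrable curvature for the same purpose. Obtaining norming sets from Markov's inequality is standard in approximation theory (Calvi and Levenberg, 2008).

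**Adversarial Estimation.** Liao et al. (2020) and Wai et al. (2020) analyze (1.1) in the kernel regime, with width polynomial in $1/\varepsilon$. Chen et al. (2025) obtain global guarantees for instrumental variable regression with a different algorithm, a bilevel Langevin method. Polylogarithmic width is known to suffice for classification under a margin condition (Ji and Telgarsky, 2020). A stopping time replaces projection in our SGDA proof, as it does in Cayci et al. (2021).

## 2 Preliminaries

### 2.1 Functional Conditional Moment Equations

Let $W$ be the subvector of $(X,Z)$ on which $f$ is defined. We assume that $W$ and $Z$ lie in a bounded subset of $\mathbb R^{q-1}$, padding with zeros if necessary. The functional $\Phi$ is affine in $f$, with $\Phi(X,Z;0)$ square integrable, and $\Psi$ is a nonnegative quadratic form in $f$. Define a linear operator $A$ and a symmetric operator $S$ by

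$$Af=\mathbb E[\Phi(X,Z;f)-\Phi(X,Z;0)\mid Z],\qquad \langle f,Sf\rangle=\mathbb E[\Psi(X,Z;f)].$$

Write $h=(f,g)\in\mathcal H=L^2(P_W)\times L^2(P_Z)$, and let $h^*=(f^*,g^*)$ be the saddle point. Then

$$(\nabla_f\mathcal L,-\nabla_g\mathcal L)(h)=M(h-h^*),\qquad M=\begin{pmatrix}2\lambda S&A^*\\-A&\mathrm{Id}\end{pmatrix}.$$

We measure error by $\|h-h^*\|^2$. This controls both criteria used by Zhu et al. Indeed, the primal objective $J(f)=\max_g\mathcal L(f,g)$ is quadratic with minimizer $f^*$, so

$$\begin{aligned}\mathbb E[\lambda\Psi(X,Z;f-f^*)+(g-g^*)^2]&\le\|M\|\,\|h-h^*\|^2,\\ J(f)-J(f^*)=\tfrac12\|A(f-f^*)\|^2+\lambda\langle f-f^*,S(f-f^*)\rangle&\le\|M\|^2\|h-h^*\|^2.\end{aligned}\tag{2.1}$$

### 2.2 Mean-Field Neural Networks

A neuron has parameter $\theta=(\beta,u)\in\mathbb R\times\mathbb R^q$ and output $\phi(w;\theta)=b(\beta)\sigma(u^\top(w,1))$. Probability measures $\mu,\nu$ define the networks

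$$f=\alpha\int\phi(\cdot;\theta)\,d\mu(\theta),\qquad g=\alpha\int\phi(\cdot;\theta)\,d\nu(\theta),\qquad\alpha\ge1.$$

Empirical measures on $N$ points give networks of width $N$.

To treat both players at once, we use two copies of the parameter space. Put $\varphi(\theta)=(\phi(\cdot;\theta),0)$ on the first copy and $\varphi(\theta)=(0,\phi(\cdot;\theta))$ on the second. An integral with no measure displayed is the average over the neurons of $f$ plus the average over the neurons of $g$. Thus $h=\alpha\int\varphi(\theta)$.

## 3 Algorithms

**Stochastic Gradient Descent-Ascent.** Let $\widehat{\mathcal L}_j$ be the integrand of (1.1) evaluated at a fresh independent sample. With step size $\epsilon$, all neurons are updated simultaneously by

$$\hat\theta^i_{j+1}=\hat\theta^i_j\mp\frac{\epsilon N}{\alpha^2}\nabla_{\theta^i}\widehat{\mathcal L}_j.\tag{3.1}$$

The sign is negative for the neurons of $f$ and positive for those of $g$.

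**Mean-Field Flow.** In continuous time, the neurons start with laws $\mu_0,\nu_0$ and follow

$$\dot\theta_t=-\alpha^{-1}\nabla V_t(\theta_t),\qquad V_t(\theta)=\langle Me_t,\varphi(\theta)\rangle,\qquad e_t=h_t-h^*.\tag{3.2}$$

Their laws solve the Wasserstein flow of Zhu et al., with the learning rate $\eta=\alpha^{-2}$ used in (1.2). We set $\mathcal E_t=\|e_t\|^2$.

Under Assumptions 4.1 and 4.2 below, the right side of (3.2) is bounded and Lipschitz as a function of the displacement $\theta_t-\theta_0$, in the supremum norm over neurons. The flow therefore exists for all time, is unique, and is $C^1$ in $t$. This holds at finite and at infinite width.

## 4 Main Results

We state the assumptions in §4.1 and find the optimal rate for Gaussian initialization in §4.2. Analytic activations are treated in §4.3 and SGDA in §4.4.

### 4.1 Assumptions

The first two assumptions are in force throughout.

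**Assumption 4.1 (Regularity).** The functions $b$ and $\sigma$ are $C^2$ and bounded together with their first two derivatives. The function $b$ is odd and nonconstant. We write $B$ for a common bound on $|\phi|$, $|\nabla_\theta\phi|$ and $\|\nabla^2_\theta\phi\|$.

**Assumption 4.2 (Strong Convexity).** There are $0<m\le L$ such that $\|M\|\le L$ and $\langle Me,e\rangle\ge m\|e\|^2$ for all $e\in\mathcal H$.

If $\lambda>0$ and $\Psi\ge c_\Psi f(W)^2$, which is the strong convexity condition of Zhu et al., one can take $m=\min\{1,2\lambda c_\Psi\}$. Section 5 verifies Assumption 4.2 in all four of their applications. The assumption makes $M$ invertible, so $h^*$ exists and is unique.

Each upper bound uses one of the next two assumptions.

**Assumption 4.3 (Realizability).** There are measures $\mu^*,\nu^*$ whose networks equal $f^*,g^*$, and a constant $R>0$, such that
$$W_2(\mu_0,\mu^*)^2+W_2(\nu_0,\nu^*)^2\le R^2/\alpha^2.$$

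This follows from the condition used in the proof of (1.2). There $\mu_0=\nu_0=\mathcal N(0,I)$ and

$$f^*=\int\phi\,d\mu^\dagger,\quad g^*=\int\phi\,d\nu^\dagger,\qquad\chi^2(\mu^\dagger\|\mu_0),\ \chi^2(\nu^\dagger\|\nu_0)\le\bar D^2.\tag{4.1}$$

Following Zhu et al., take $\mu^*=(1-\alpha^{-1})\mu_0+\alpha^{-1}\mu^\dagger$, and define $\nu^*$ likewise. Oddness of $b$ and Lemma C.1 then give Assumption 4.3 with $R=2\bar D$.

**Assumption 4.4 (Analytic Activation and Bounded Hidden Weights).** Let $Q=[-a,a]^q$.

(i) The activation $\sigma$ extends holomorphically to the strip $|\operatorname{Im}z|<r_0$ and is bounded there by $B_\sigma$.

(ii) There are signed measures $\pi_f,\pi_g$ on $Q$, of total variation at most $\Gamma$, such that
$$f^*(w)=\int\sigma(u^\top(w,1))\,d\pi_f(u),\qquad g^*(z)=\int\sigma(u^\top(z,1))\,d\pi_g(u).$$

(iii) The initialization is $\mu_0=\nu_0=\mathcal N(0,1)\otimes\varsigma$, where $\varsigma$ is a probability measure on $Q$ with density at least $p_0>0$.

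Item (i) covers sigmoid, tanh and erf. Item (ii) allows atoms, so it includes finite teacher networks with hidden weights in $Q$. Item (iii) covers uniform and truncated Gaussian hidden weights.

### 4.2 The Optimal Rate for Gaussian Initialization

**Theorem 4.5 (Last-Iterate Convergence).** Suppose that Assumption 4.3 holds, and let $t_\alpha=2m\alpha^2/(BLR)^2$. Then

$$\mathcal E_t\le\frac{83LR^2}{m^2t}\qquad\text{for all }0<t\le t_\alpha.$$

In particular, at time $t=\min\{T,t_\alpha\}$, both $\mathcal E_t$ and $J(f_t)-J(f^*)$ are $O(T^{-1}+\alpha^{-2})$.

*Proof.* This is proved in §A.2.

The constants depend on the dimension only through $B,L,m,R$. No better rate holds in terms of these quantities.

**Theorem 4.6 (Matching Lower Bound).** Let $\mu_0=\nu_0=\mathcal N(0,I)$. For all $\alpha,T\ge1$ there is an instance satisfying Assumptions 4.1–4.3, with absolute constants $B,L,m,R$, such that

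$$\inf_{t\le T}\mathcal E_t\ge c\,(T^{-1}+\alpha^{-2}),$$

where $c>0$ is absolute. If the instance must also satisfy (4.1) with an absolute $\bar D$, the same holds with $\alpha^{-2}$ replaced by $(\alpha\log2\alpha)^{-2}$.

*Proof.* This is proved in §A.3.

### 4.3 A Stretched-Exponential Floor for Analytic Activations

The instance behind the $\alpha^{-2}$ floor places all useful neurons in the Gaussian tail. Assumption 4.4 excludes this, and the floor then falls below every power of $1/\alpha$. In the next theorem, $c$ and $C$ depend only on $q,m,L,b$, the bound on the inputs, and the constants of Assumption 4.4.

**Theorem 4.7 (Convergence at Polylogarithmic Scale).** Suppose that Assumption 4.4 holds. If $t\ge2$ and $\alpha\ge C(\log t)^{2q+3}$, then

$$\mathcal E_t\le\frac{C(\log t)^{2q+1}}{t}.$$

Consequently, for all $T\ge2$ and $\alpha\ge1$,

$$\inf_{t\le T}\mathcal E_t\le\frac{C(\log T)^{2q+1}}T+C\exp\big(-c\,\alpha^{1/(2q+3)}\big).$$

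*Proof.* This is proved in §A.4.

The theorem places no lower bound on any eigenvalue of the tangent kernel. The remaining floor cannot be removed, and the number $2q+3$ cannot be lowered below $2q$.

**Theorem 4.8 (Lower Bound for Analytic Activations).** For every $q\ge2$ and $\alpha\ge1$ there is an instance satisfying Assumptions 4.1, 4.2 and 4.4, with $b=\tanh$ and all constants depending only on $q$, such that

$$\inf_{t\ge0}\mathcal E_t\ge\exp\big(-C_q\,\alpha^{1/(2q)}\big).$$

*Proof.* This is proved in §A.5.

### 4.4 Convergence of SGDA at Finite Width

Let $N$ be even. For each player, draw $N/2$ independent neurons $(\beta,u)$ from the initial law and add their reflections $(-\beta,u)$. Assume that, almost surely and for all $f$,

$$|\Phi(X,Z;f)|\le C_\Phi(1+\|f\|_\infty),\qquad\lambda\Psi(X,Z;f)\le C_\Phi\|f\|_\infty^2.\tag{4.2}$$

Constants may now also depend on $C_\Phi$.

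**Theorem 4.9 (Polylogarithmic Width and Scale).** Suppose that Assumption 4.4 and (4.2) hold. Let $T\ge3$ and $0<\zeta\le1/2$, and suppose that

$$\alpha\ge C(\log T)^{2q+3},\qquad N\ge C(\log T)^{2q}\log\frac{\log T}{\zeta},\qquad K\ge\frac C\zeta\,T^2(N+T)(\log T)^{2q+1}.$$

Run $K$ steps of (3.1) with $\epsilon=T/K$. With probability at least $1-\zeta$, the last iterate satisfies

$$\|\hat h_K-h^*\|^2\le C(\log T)^{2q+1}/T.$$

*Proof.* This is proved in Appendix B.

For fixed $q$ and $\zeta$, error $\varepsilon$ therefore needs $\widetilde O(\varepsilon^{-3})$ samples and polylogarithmic width and scale. The algorithm uses no projection, averaging or injected noise. By comparison, the finite-width estimate of Zhu et al. grows exponentially in $T$.

## 5 Applications

Take $\Psi=f(W)^2$ and $\lambda>0$. Assumption 4.2 then holds with $m=\min\{1,2\lambda\}$ and $L=\max\{1,2\lambda\}+\|A\|$. In each case below, the bound on $\|A\|$ follows from the conditional Jensen inequality.

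**Policy Evaluation.** Here $Z$ is the current state, $W$ is the next state, and $\Phi=r+\gamma f(W)-f(Z)$. We have $\|A\|\le\gamma+\sqrt{c_*}$, where $c_*=\|dP_Z/dP_W\|_\infty$. The constant $c_*$ equals $1$ under stationarity. It is finite whenever the data have a positive continuous density on a compact product space.

**Instrumental Variables Regression.** Here $\Phi=Y-f(W)$ and $\|A\|\le1$.

**Asset Pricing.** Here $\Phi=\tilde r f(W)-f(Z)$ and $\|A\|\le\|\tilde r\|_\infty+\sqrt{c_*}$.

**Riesz Representer Estimation.** Here $W=Z=X$ and $\Phi=f_0(X)-f(X)$, so $A=-\mathrm{Id}$.

Theorem 4.5 applies to all four problems under Assumption 4.3, and Theorem 4.7 does so under Assumption 4.4. By (2.1), the same rates hold for the primal objective. Theorem 4.9 applies to the first three problems when rewards, outcomes and returns are bounded.

## 6 Conclusion

For Gaussian initialization, the worst-case error of mean-field descent-ascent is $\Theta(T^{-1}+\alpha^{-2})$. For analytic activations with bounded hidden weights, the worst-case floor is stretched-exponential in $\alpha$, and SGDA succeeds at polylogarithmic width and scale.

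These results have limits. They need a strongly convex regularizer, and the last-iterate bounds stop at the stated horizons. The logarithmic powers grow with $q$, so Theorems 4.7 and 4.9 are informative in fixed dimension. The lower bounds use activations that depend on $\alpha$ or $T$, so they do not exclude faster convergence on a particular problem. We do not know whether Theorem 4.7 holds with untruncated Gaussian hidden weights.

## References

- An, J. and Wang, L. (2026). Local algebraic stability of Wasserstein gradient descent-ascent and mean field Langevin dynamics without spectral gap. arXiv:2610.35528.
- Boix-Adserà, E. and Littwin, E. (2023). Tight conditions for when the NTK approximation is valid. arXiv:2305.13141.
- Borwein, P. and Erdélyi, T. (1995). *Polynomials and Polynomial Inequalities*. Springer.
- Brezis, H. (1973). *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland.
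- Calvi, J.-P. and Levenberg, N. (2008). Uniform approximation by discrete least squares polynomials. *J. Approx. Theory* 152.
- Cayci, S., Satpathi, S., He, N. and Srikant, R. (2021). Sample complexity and overparameterization bounds for temporal difference learning with neural network approximation. arXiv:2103.01391.
- Chen, Z., Nitanda, A., Gretton, A. and Suzuki, T. (2025). Towards a unified analysis of neural networks in nonparametric instrumental variable regression: Optimization and generalization. arXiv:2511.14710.
- Chizat, L., Colombo, M., Colombo, R. and Fernández-Real, X. (2026). Quantitative convergence of Wasserstein gradient flows of kernel mean discrepancies. arXiv:2603.01977.
- Chizat, L., Oyallon, E. and Bach, F. (2019). On lazy training in differentiable programming. arXiv:1812.07956.
- Glasgow, M. and Bruna, J. (2026). Uniform-in-time weak propagation-of-chaos in shallow neural networks. arXiv:2605.22010.
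- Ji, Z. and Telgarsky, M. (2020). Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. arXiv:1909.12292.
- Liao, L. et al. (2020). Provably efficient neural estimation of structural equation models: An adversarial approach. *NeurIPS*.
- Lin, Z. and Rigollet, P. (2026). Sharp convergence of Wasserstein gradient flows for spectrally nonnegative interaction energies. arXiv:2609.27008.
- Nguyen, M. and Mücke, N. (2023). How many neurons do we need? A refined analysis for shallow networks trained with gradient descent. arXiv:2309.08044.
- Patel, D. and Vlatakis-Gkaragkounis, E.-V. (2025). Solving neural min-max games: The role of architecture, initialization & dynamics. arXiv:2512.00389.
- Richards, D. and Kuzborskij, I. (2021). Stability & generalisation of gradient descent for shallow neural networks without the neural tangent kernel. arXiv:2107.12723.
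- Seo, G., Shin, M., Monmarché, P. and Choi, B. (2026). Local exponential stability of mean-field Langevin descent-ascent and associated particle system. arXiv:2602.01564.
- Taheri, H. and Thrampoulidis, C. (2024). Generalization and stability of interpolating neural networks with minimal width. *JMLR* 25.
- Talagrand, M. (1996). Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.* 6.
- Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*. SIAM.
- Wai, H.-T., Yang, Z., Wang, Z. and Hong, M. (2020). Provably efficient neural GTD for off-policy learning. *NeurIPS*.
- Wang, G. and Chizat, L. (2026). Local convergence of mean-field Langevin dynamics: From gradient flows to linearly monotone games. arXiv:2602.11999.
- Zhang, Y., Cai, Q., Yang, Z., Chen, Y. and Wang, Z. (2020). Can temporal-difference and Q-learning learn representation? A mean-field theory. arXiv:2006.04761.
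- Zhu, Y., Zhang, Y., Wang, Z., Yang, Z. and Chen, X. (2024). A mean-field analysis of neural stochastic gradient descent-ascent for functional minimax optimization. arXiv:2404.12312.

## A Proof of Main Results

### A.1 Distance and Speed Estimates

Fix a convex set $\Omega\subset\mathbb R^{1+q}$ that contains all neurons at the times considered. Define the speed and the curvature by

$$s_t^2=\int|\nabla V_t(\theta_t)|^2,\qquad\kappa_t=\alpha^{-1}\sup_\Omega\|\nabla^2V_t\|,$$

where the supremum runs over both copies of $\Omega$. Both are continuous in $t$, and

$$s_t\le BL\|e_t\|,\qquad\kappa_t\le\alpha^{-1}BL\|e_t\|.\tag{A.1}$$

**Lemma A.1 (Distance).** Couple each neuron with a fixed reference position $\bar\theta\in\Omega$. Let $\bar h=\alpha\int\varphi(\bar\theta)$ and $d_t^2=\alpha^2\int|\theta_t-\bar\theta|^2$, and assume $d_0<\infty$. Then

$$\langle Me_t,h_t-\bar h\rangle+\tfrac12(d_t^2)'\le\tfrac12\kappa_td_t^2,\qquad|(d_t^2)'|\le2s_td_t.$$

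*Proof.* By (3.2), $\frac12(d_t^2)'=-\alpha\int\nabla V_t(\theta_t)\cdot(\theta_t-\bar\theta)$. Cauchy–Schwarz gives the second claim. The left side of the first claim equals

$$\alpha\int\big[V_t(\theta_t)-V_t(\bar\theta)-\nabla V_t(\theta_t)\cdot(\theta_t-\bar\theta)\big],$$

and Taylor's theorem bounds this by $\frac12\kappa_td_t^2$. ∎

**Lemma A.2 (Speed and Path Length).** Suppose that $\int_0^\tau\kappa_t\,dt\le\bar\kappa$. Then for $0<t\le\tau$,

$$s_t^2\le\frac{2L^2e^{2\bar\kappa}}{mt^2}\int_{t/2}^t\|e_v\|^2dv.\tag{A.2}$$

Moreover, with $C$ depending only on $B,L,m,\bar\kappa$,

$$\Big(\int_0^\tau s_t\,dt\Big)^2\le C(1+\log_+\tau)\int_0^\tau\|e_t\|^2dt.\tag{A.3}$$

*Proof.* By (3.2), $\dot e_t=-\int\nabla\varphi(\theta_t)\cdot\nabla V_t(\theta_t)$. Hence $s_t^2=-\langle Me_t,\dot e_t\rangle\le L\|e_t\|\|\dot e_t\|$. Since $\partial_tV_t=\langle M\dot e_t,\varphi\rangle$, differentiating $s_t^2$ gives

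$$\tfrac12(s_t^2)'=-\langle M\dot e_t,\dot e_t\rangle-\alpha^{-1}\int\big(\nabla V_t^\top\nabla^2V_t\,\nabla V_t\big)(\theta_t)\le-m\|\dot e_t\|^2+\kappa_ts_t^2.$$

Thus $z_t=s_t^2\exp(-2\int_0^t\kappa_v\,dv)$ is nonincreasing. If $z_t=0$, then (A.2) holds. Otherwise $z_v>0$ and $e_v\ne0$ on $[0,t]$, and on that interval

$$z_v'\le-\frac{2m}{L^2}\frac{z_v^2}{\|e_v\|^2}.$$

Integrating $(1/z_v)'$ over $[t/2,t]$ and applying Cauchy–Schwarz, we get

$$\frac1{z_t}\ge\frac{2m}{L^2}\int_{t/2}^t\frac{dv}{\|e_v\|^2}\ge\frac{2m}{L^2}\cdot\frac{t^2/4}{\int_{t/2}^t\|e_v\|^2dv}.$$

This proves (A.2).

By (A.2) and Fubini's theorem, $\int_0^\tau ts_t^2\,dt\le C\int_0^\tau\|e_t\|^2dt$. If $\tau>1$, Cauchy–Schwarz gives $(\int_1^\tau s_t\,dt)^2\le\log\tau\int_1^\tau ts_t^2\,dt$. On $[0,\min\{1,\tau\}]$ we use (A.1) and Cauchy–Schwarz. Together these prove (A.3). ∎

### A.2 Proof of Theorem 4.5

Take $\Omega=\mathbb R^{1+q}$. Choose the reference positions through optimal couplings of $\mu_0$ with $\mu^*$ and of $\nu_0$ with $\nu^*$. Then $\bar h=h^*$ and $d_0\le R$. Lemma A.1 and (A.1) give

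$$2m\|e_t\|^2+(d_t^2)'\le\alpha^{-1}BL\|e_t\|d_t^2.\tag{A.4}$$

Put $\gamma=B^2L^2/(4m\alpha^2)$, so that $t_\alpha=1/(2\gamma R^2)$. The right side of (A.4) is at most $m\|e_t\|^2+\gamma d_t^4$. Therefore

$$m\|e_t\|^2+(d_t^2)'\le\gamma d_t^4.\tag{A.5}$$

Dropping the first term gives $d_t^2\le R^2/(1-\gamma R^2t)\le2R^2$ on $[0,t_\alpha]$. Integrating (A.5) then yields

$$m\int_0^{t_\alpha}\|e_t\|^2dt\le R^2+4\gamma R^4t_\alpha=3R^2.$$

By (A.1) and Cauchy–Schwarz,

$$\int_0^{t_\alpha}\kappa_t\,dt\le\alpha^{-1}BL\,(3R^2t_\alpha/m)^{1/2}=\sqrt6.$$

Now (A.2) gives $s_t\le\sqrt6\,e^{\sqrt6}LR/(mt)$. We insert this into (A.5), using $|(d_t^2)'|\le2s_td_t$ and $\gamma d_t^4\le2R^2/t_\alpha$:

$$m\|e_t\|^2\le\Big(4\sqrt3\,e^{\sqrt6}\,\frac Lm+2\Big)\frac{R^2}t\le\frac{83LR^2}{mt}.$$

The claim about $J$ follows from (2.1). ∎

### A.3 Proof of Theorem 4.6

For a function $f^*$ to be chosen, consider the Riesz problem

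$$W=Z=X,\qquad\Phi=2f^*(X)-f(X),\qquad\Psi=f(X)^2,\qquad\lambda=\tfrac12,\qquad b=\tanh.\tag{A.6}$$

Its saddle point is $(f^*,f^*)$, and it has $m=1$ and $L=\sqrt2$. Take $q=2$. It suffices to construct one instance for each term of the bound. All constants in this proof are absolute.

**The term $T^{-1}$.** Let $X$ be uniform on $[0,1]$ and let $\sigma=T^{-1/2}\operatorname{sigmoid}$. Define $f^*$ by (4.1) with $\mu^\dagger=\mu_0(\cdot\mid\beta\ge1)$. Then $\bar D$ is absolute and $f^*\ge\tanh(1)T^{-1/2}/2$.

Since $|\nabla\phi|\le CT^{-1/2}$, we have $\|\dot e_t\|\le C\|e_t\|/T$. As $h_0=0$, it follows that $\mathcal E_t\ge e^{-2C}\|h^*\|^2\ge c/T$ on $[0,T]$.

**Neurons that never move.** Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For $\varrho\ge2$ and $0<l\le1$, let

$$\sigma(z)=l^2\psi\big((z-\varrho)/l\big),\qquad X\sim\operatorname{Unif}[0,\varrho^{-2}].$$

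Assumption 4.1 holds with an absolute $B$. Let $p_\varrho=\mathbb P(\mathcal N(0,1)>\varrho)$, and recall that $p_\varrho\asymp\varrho^{-1}e^{-\varrho^2/2}$.

A neuron with $\max\{u_2,\,u_2+\varrho^{-2}u_1\}\le\varrho$ has zero output and zero gradient at every input, so it never moves. The other neurons have mass at most $p_\varrho+p_{\varrho-1/\varrho}\le Cp_\varrho$. Hence

$$\|f_t\|_\infty\le C\alpha l^2p_\varrho\qquad\text{for all }t\ge0.\tag{A.7}$$

**The term $\alpha^{-2}$.** Take $l=1$ and $E=\{\beta\ge1,\ |u_1|\le1,\ \varrho-1\le u_2\le\varrho\}$. Obtain $\mu^*=\nu^*$ from $\mu_0$ by adding $3$ to $u_2$ on $E$, and let $f^*$ be the network of $\mu^*$.

Each shifted neuron has output at least $\tanh(1)$ at every input. The remaining neurons contribute at most $C\alpha p_\varrho$ in absolute value. Together with (A.7), this gives

$$f^*-f_t\ge\alpha\big(\tanh(1)\mu_0(E)-Cp_\varrho\big).$$

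Choose $\varrho$ so that $\mu_0(E)=c_1\alpha^{-2}$. Since $p_\varrho/\mu_0(E)\to0$ as $\varrho\to\infty$, a small absolute $c_1$ gives $f^*-f_t\ge c_1/(2\alpha)$ for all $t$. Assumption 4.3 holds because $W_2(\mu_0,\mu^*)^2\le9c_1\alpha^{-2}$.

**The variant under (4.1).** Take $l=1/\varrho$ and $E=\{\beta\ge1,\ |u_1|\le1,\ u_2\ge\varrho+2/\varrho\}$. Then $\mu_0(E)\ge cp_\varrho$. Define $f^*$ by (4.1) with

$$\mu^\dagger=(1-\sqrt{p_\varrho})\,\mu_0+\sqrt{p_\varrho}\,\mu_0(\cdot\mid E).$$

We have $\chi^2(\mu^\dagger\|\mu_0)\le p_\varrho/\mu_0(E)\le C$ and $f^*\ge\tanh(1)\varrho^{-2}\sqrt{p_\varrho}$.

Choose $\varrho$ so that $\sqrt{p_\varrho}=c_1/\alpha$, with $c_1$ small. Then (A.7) gives $f^*-f_t\ge c\varrho^{-2}/\alpha$ for all $t$. Since $\varrho^2\le C\log2\alpha$, the claim follows. ∎

### A.4 Proof of Theorem 4.7

We prove a statement that also covers finite width.

Since $b^2$ is nonconstant, $bb'$ is nonzero somewhere. Fix a compact interval $I$ of positive length and a number $\iota\in(0,1]$ such that $|b|,|b'|\ge\iota$ within distance $\iota$ of $I$.

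For an integer $k$, divide $Q$ into $n^q$ congruent cubic cells, where $n=12qk^2$. Each cell has side $\delta=a/(6qk^2)$. We take $k\ge k_0$, where $k_0\ge2$ is large enough that $\delta\le\iota$. Set

$$Q'=[-a-\delta,a+\delta]^q,\qquad\Omega=\mathbb R\times Q'.$$

Call a probability measure on $\mathbb R\times Q$ *$(k,p)$-spread* if it is invariant under $\beta\mapsto-\beta$ and gives mass at least $pn^{-q}$ to $I\times\mathsf C$ for every cell $\mathsf C$. The network of such a measure is zero. The law in Assumption 4.4(iii) is $(k,p)$-spread for every $k$, with $p>0$ independent of $k$. Below, constants may depend on $p$, but not on $k$, $\alpha$ or the width.

For $u\in[-a-1,a+1]^q$, all preactivations lie in a fixed compact interval. Apply Lemma C.2 to $\sigma''$ on that interval and integrate twice. This gives $c_0>0$ and polynomials $\sigma_k$ of degree at most $k$ such that, on the interval,

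$$\|\sigma-\sigma_k\|_{C^2}\le Ce^{-c_0k}.\tag{A.8}$$

Put $\bar s_t=s_t+e^{-c_0k}\|e_t\|$.

**Lemma A.3 (The Speed Controls the Field).** Suppose that Assumption 4.4(i)–(ii) holds and that $\mu_0,\nu_0$ are $(k,p)$-spread. If $|\theta_t-\theta_0|\le\delta$ for every neuron, then

$$\sup_\Omega|\nabla V_t|+|\langle Me_t,h^*\rangle|\le Ck^q\bar s_t,\qquad\kappa_t\le C\alpha^{-1}k^{q+2}\bar s_t.$$

*Proof.* We treat the neurons of $f$. The argument for $g$ is identical. Let $r$ be the first component of $Me_t$. Then

$$V_t(\beta,u)=b(\beta)U(u),\qquad U(u)=\mathbb E\big[r(W)\sigma(u^\top(W,1))\big].$$

Let $P$ be the polynomial obtained from $U$ by replacing $\sigma$ with $\sigma_k$. By (A.8), $\|U-P\|_{C^2(Q')}\le Ce^{-c_0k}\|e_t\|$.

Write $\mathbf P=(P,\nabla P)$. Let $\Pi$ be the maximum of $|\mathbf P|$ on $Q'$, attained at $u^\circ$. Apply Lemma C.3 along coordinate lines to $v\cdot\mathbf P$, for each unit vector $v$. This gives

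$$\sup_{Q'}|\partial_j\mathbf P|\le k^2\Pi/a,\qquad j=1,\dots,q.\tag{A.9}$$

Let $\mathsf C$ be a cell whose closure contains the point of $Q$ nearest to $u^\circ$. Consider a neuron that started in $I\times\mathsf C$. Its hidden weight $u_t$ lies in $Q'$ and satisfies $|u_t-u^\circ|_\infty\le3\delta$. By (A.9),

$$|\mathbf P(u_t)|\ge\Pi-3q\delta k^2\Pi/a=\Pi/2.$$

Its output weight $\beta_t$ is within distance $\iota$ of $I$, so

$$|\nabla V_t(\theta_t)|\ge\iota\,|(U,\nabla U)(u_t)|\ge\iota\big(\Pi/2-Ce^{-c_0k}\|e_t\|\big).$$

These neurons have mass at least $pn^{-q}$. Comparing with the definition of $s_t$ gives $\Pi\le Ck^q\bar s_t$.

It follows that $|U|+|\nabla U|\le Ck^q\bar s_t$ on $Q'$. By (A.9), also $\|\nabla^2U\|\le Ck^{q+2}\bar s_t$ on $Q'$. Since $b,b',b''$ are bounded, the bounds on $\nabla V_t$ and $\kappa_t$ follow. Finally, $|\langle r,f^*\rangle|=|\int U\,d\pi_f|\le\Gamma\sup_Q|U|$. ∎

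**Proposition A.4.** Suppose that Assumption 4.4(i)–(ii) holds and that $\mu_0,\nu_0$ are $(k,p)$-spread. Let $d_t^2=\alpha^2\int|\theta_t-\theta_0|^2$ and $T_k=e^{2c_0k}$. There is a constant $C_0$ such that, if $\alpha\ge C_0k^{2q+3}$, then for all $0<t\le T_k$,

$$\sup|\theta_t-\theta_0|\le\frac\delta2,\qquad\int_0^t\kappa_v\,dv\le\frac12,\qquad d_t^2\le Ck^{2q+1},\qquad\mathcal E_t\le\frac{Ck^{2q+1}}t.$$

*Proof.* Let $\tau\le T_k$ be the largest time up to which $\sup|\theta_t-\theta_0|\le\delta$ and $\int_0^t\kappa_v\,dv\le1$. Set

$$\ell=\int_0^\tau\bar s_t\,dt,\qquad Y=\int_0^\tau\|e_t\|^2dt.$$

We bound each of these in terms of the other.

**Bounding $Y$.** Apply Lemma A.1 with $\bar\theta=\theta_0$, so that $\bar h=0$. Since $m\|e_t\|^2\le\langle Me_t,h_t\rangle-\langle Me_t,h^*\rangle$, Lemma A.3 gives

$$m\|e_t\|^2+\tfrac12(d_t^2)'\le\tfrac12\kappa_td_t^2+Ck^q\bar s_t\qquad\text{on }[0,\tau].\tag{A.10}$$

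As $d_0=0$, Grönwall's inequality yields $d_t^2\le Ck^q\ell$. Integrating (A.10) then yields $Y\le Ck^q\ell$.

**Bounding $\ell$.** By (A.3), Cauchy–Schwarz and $\tau\le T_k$,

$$\ell\le C\sqrt{kY}+e^{-c_0k}\sqrt{\tau Y}\le C\sqrt{kY}.$$

Combining the two bounds gives

$$\ell\le Ck^{q+1},\qquad Y+\sup_{t\le\tau}d_t^2\le Ck^{2q+1}.\tag{A.11}$$

**Closing the bootstrap.** By (3.2), Lemma A.3 and (A.11), for $t\le\tau$,

$$\sup|\theta_t-\theta_0|\le C\alpha^{-1}k^{2q+1},\qquad\int_0^t\kappa_v\,dv\le C\alpha^{-1}k^{2q+3}.$$

These constants do not depend on $C_0$. For large $C_0$, the two bounds are at most $\delta/2$ and $1/2$. Continuity then forces $\tau=T_k$.

**The last iterate.** Lemma A.3, (A.11) and the lower bound on $\alpha$ give $\kappa_td_t^2\le Ck^q\bar s_t$. Using $|(d_t^2)'|\le2s_td_t$ in (A.10), we obtain

$$\|e_t\|^2\le Ck^{q+1/2}\big(s_t+e^{-c_0k}\|e_t\|\big).$$

By Young's inequality, $\|e_t\|^2\le Ck^{q+1/2}s_t+Ck^{2q+1}/T_k$. Finally, (A.2) and (A.11) give $s_t\le Ck^{q+1/2}/t$. ∎

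*Proof of Theorem 4.7.* Given $t\ge2$, apply Proposition A.4 with $k=\max\{k_0,\lceil(\log t)/(2c_0)\rceil\}$. Since $k\le C\log t$, this proves the first claim.

For the second claim, let $T_\alpha=\exp((\alpha/C)^{1/(2q+3)})$, with $C$ from the first claim. If $T_\alpha\ge2$, evaluate the first claim at $t=\min\{T,T_\alpha\}$ and use $(\log T_\alpha)^{2q+1}/T_\alpha\le C'T_\alpha^{-1/2}$. Otherwise $\alpha$ is bounded by a constant, and $t=0$ suffices. ∎

### A.5 Proof of Theorem 4.8

Use the problem (A.6) with the deterministic input $X=(1,\dots,1)$. Take $a=1/(2q)$ and let $\varsigma$ be uniform on $Q$. The preactivation $z(u)=\sum_iu_i$ ranges over $[-\frac12,\frac12]$ on $Q$. For an integer $k\ge2$, define

$$F(\xi)=\xi^2\Big(\frac{\sin\sqrt\xi}{\sqrt\xi}\Big)^{2q+6},\qquad\sigma(z)=e^{-C_1k}F\big(k^2\sin(\tfrac12-z)\big).$$

The function $F$ is entire, and $|F(\xi)|\le|\xi|^2e^{(2q+6)\sqrt{|\xi|}}$. For $C_1$ depending only on $q$, it follows that $|\sigma|\le1$ on the strip $|\operatorname{Im}z|\le1$.

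Write $\xi(u)=k^2\sin(\frac12-z(u))$, which is nonnegative on $Q$. At each point $(\pi j)^2$, $j=0,1,\dots$, both $F$ and $F'$ vanish. Any parameter with $\xi(u)=(\pi j)^2$ is therefore an equilibrium of (3.2) at all times. By uniqueness of trajectories, a neuron with $\xi(u_0)\in[(\pi j)^2,(\pi(j+1))^2]$ keeps $\xi(u_t)$ in that interval forever. On that interval, $0\le F\le C(1+j)^{-2q-2}$.

Since $\sin y\ge y/2$ on $[0,1]$, these neurons start in the region

$$\sum_i(a-u_i)\le2\pi^2(j+1)^2/k^2,$$

which has mass at most $C((j+1)/k)^{2q}$. Summing over $j$ gives

$$|f_t|\le C\alpha k^{-2q}e^{-C_1k}\qquad\text{for all }t\ge0.$$

Because $k^2\sin1\ge1$, there is a point $u^\dagger\in Q$ with $\xi(u^\dagger)=1$. Let $f^*=\sigma(z(u^\dagger))=F(1)e^{-C_1k}$. Then Assumption 4.4(ii) holds with $\Gamma=1$.

Choose $k=\lceil C_2\alpha^{1/(2q)}\rceil$, with $C_2$ large depending only on $q$. Then $|f_t|\le f^*/2$ for all $t$, and so $\mathcal E_t\ge F(1)^2e^{-2C_1k}/4$. Since $F(1)>0$, this proves the theorem. ∎

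## B Finite-Width Stochastic Dynamics

This appendix proves Theorem 4.9. Take $k=\max\{k_0,\lceil(\log T)/(2c_0)\rceil\}$, and put $\Lambda=k^{q+1/2}$ and $r=(N+T)^{-1/2}$.

**Initialization.** Fix a player and a cell $\mathsf C$. The number of independent draws that fall in $I\times\mathsf C$ is binomial with mean at least $Npn^{-q}/2$. By the Chernoff bound, it is less than half its mean with probability at most $\exp(-Npn^{-q}/16)$.

A union bound over the $2n^q$ cases shows that both empirical measures are $(k,p/4)$-spread with probability at least $1-\zeta/2$. We condition on such an initialization. Proposition A.4 then applies on $[0,T]$ to the flow (3.2) started from these neurons.

**Rescaled coordinates.** Let $y=(\alpha\theta^i)_{i\le2N}$, with norm $\|y\|^2=N^{-1}\sum_i|y^i|^2$. Define

$$H(y)=\frac\alpha N\sum_i\varphi(y^i/\alpha),\qquad\mathcal G(y)=DH(y)^*M\big(H(y)-h^*\big).$$

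The map $H$ is $B$-Lipschitz, and its first-order Taylor remainder at an increment $\Delta$ is at most $B\|\Delta\|^2/(2\alpha)$. The flow becomes $\dot y_t=-\mathcal G(y_t)$. SGDA becomes $\hat y_{j+1}=\hat y_j-\epsilon G_j$, where $\mathbb E_jG_j=\mathcal G(\hat y_j)$ and $\mathbb E_j$ denotes expectation conditional on the past.

**A one-sided Lipschitz bound.** Suppose that all neurons of $\hat y$ lie in $\Omega$. Put $\Delta=\hat y-y_t$ and $\xi=H(\hat y)-H(y_t)$. Then

$$\begin{aligned}\langle\mathcal G(\hat y)-\mathcal G(y_t),\Delta\rangle&=\langle M\xi,DH(\hat y)\Delta\rangle+\frac1N\sum_i\big[\nabla V_t(\hat y^i/\alpha)-\nabla V_t(y_t^i/\alpha)\big]\cdot\Delta^i\\&\ge m\|\xi\|^2-\frac{BL}{2\alpha}\|\xi\|\|\Delta\|^2-\kappa_t\|\Delta\|^2\\&\ge-\big(\kappa_t+C\|\Delta\|^2\big)\|\Delta\|^2.\end{aligned}\tag{B.1}$$

**One step.** Let $\Delta_j=\hat y_j-y_{j\epsilon}$, and let $j_*$ be the first index with $\|\Delta_j\|>r$. Fix $j<\min\{j_*,K\}$ and write $I_j=[j\epsilon,(j+1)\epsilon]$.

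Each SGDA neuron is within $\sqrt N\,r/\alpha\le1/\alpha\le\delta/2$ of its counterpart in the flow, so it lies in $\Omega$. The initial networks vanish, which gives

$$\|\hat f_j\|_\infty+\|\hat g_j\|_\infty\le2B(d_{j\epsilon}+r)\le C\Lambda.$$

By (4.2), the linear part of $\Phi$ and the bilinear form of $\lambda\Psi$ are bounded by $C_\Phi$ in the supremum norm. Hence $\|G_j\|\le C\Lambda$ and $\|\mathcal G(\hat y_j)\|\le C\Lambda$. Also $\|\mathcal G(y_t)\|=s_t\le C\Lambda$, by (A.1) and $\|e_t\|\le Bd_t+\|h^*\|$.

We have $\Delta_{j+1}=\Delta_j-\int_{I_j}(G_j-\mathcal G(y_t))\,dt$. For $t\in I_j$, the vectors $\Delta_j$ and $\hat y_j-y_t$ differ by at most $C\epsilon\Lambda$. Expanding the square therefore gives

$$\mathbb E_j\|\Delta_{j+1}\|^2\le\|\Delta_j\|^2-2\int_{I_j}\langle\mathcal G(\hat y_j)-\mathcal G(y_t),\hat y_j-y_t\rangle\,dt+C\epsilon^2\Lambda^2.$$

The hypothesis on $K$ implies $\epsilon\Lambda\le r$. Thus $\|\hat y_j-y_t\|^2\le2\|\Delta_j\|^2+C\epsilon^2\Lambda^2\le C/T$. By (B.1),

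$$\mathbb E_j\|\Delta_{j+1}\|^2\le(1+\gamma_j)\|\Delta_j\|^2+C\epsilon^2\Lambda^2,\qquad\gamma_j=C\int_{I_j}(\kappa_t+T^{-1})\,dt.$$

**Summing over steps.** Given the initialization, the numbers $\gamma_j$ are deterministic, and Proposition A.4 gives $\sum_{j<K}\gamma_j\le C$. Iterating the last inequality for the stopped process, with $\Delta_0=0$, yields

$$\mathbb E\|\Delta_{K\wedge j_*}\|^2\le CK\epsilon^2\Lambda^2=CT^2\Lambda^2/K\le\zeta r^2/2.$$

On the event $j_*\le K$ we have $\|\Delta_{K\wedge j_*}\|>r$, so this event has probability at most $\zeta/2$. Outside it,

$$\|\hat h_K-h^*\|^2\le2\mathcal E_T+2B^2r^2\le Ck^{2q+1}/T.$$

Since $k\le C\log T$, the theorem follows. ∎

## C Technical Results

**Lemma C.1 (Talagrand, 1996).** If $\mu_0=\mathcal N(0,I)$, then every probability measure $\mu$ satisfies
$$W_2(\mu,\mu_0)^2\le2\,\mathrm{KL}(\mu\|\mu_0)\le2\chi^2(\mu\|\mu_0).$$

**Lemma C.2 (Bernstein; Trefethen, 2013, Theorem 8.2).** Let $F$ be holomorphic and bounded by $B'$ inside the ellipse with foci $\pm1$ whose semiaxes sum to $\rho>1$. For every $n\ge0$ there is a polynomial $P$ of degree at most $n$ with
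$$\sup_{[-1,1]}|F-P|\le\frac{2B'\rho^{-n}}{\rho-1}.$$

**Lemma C.3 (Markov; Borwein and Erdélyi, 1995, §5.1).** Every real polynomial $P$ of degree at most $k$ satisfies
$$\sup_{[-a,a]}|P'|\le\frac{k^2}a\sup_{[-a,a]}|P|\qquad\text{for all }a>0.$$
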